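# AN ACCELERATED ASYNCHRONOUS BUNDLE METHOD FOR STAR-CONVEX DISTRIBUTED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asynchronous bundle method of Cederberg, Wu, Boyd and Johansson minimizes a regularized sum of smooth star-convex losses at rate $\mathcal O(\tau/k)$, where $\tau$ is the maximum delay. For the same problem class we obtain the expected rate $\mathcal O(\bar\tau^2/k^2)$, where $\bar\tau$ is a smoothness-weighted root mean square of the workers' delays. The method needs no delay information, and its rate is optimal among gradient-span methods. Under quadratic growth, we replace the condition number by its square root without knowing the growth constant. A deterministic variant loses only logarithmic factors. The main tool is a three-gradient search that supplies, for any smooth function, an inequality for which acceleration normally relies on convexity.

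## 1 INTRODUCTION

Suppose that each of $n$ workers holds a loss $f_i:\mathbf R^d\to\mathbf R$ with an $L_i$-Lipschitz gradient, and that a central server seeks a solution $x^\star$ of

$$\text{minimize } F(x)\triangleq f(x)+R(x),\qquad f\triangleq\sum_{i=1}^n f_i, \tag{1}$$

where $R$ is proper, closed and convex. Write $L=\sum_iL_i$, $F^\star=F(x^\star)$ and $D=\|x_0-x^\star\|$, in the Euclidean norm.

Cederberg et al. (2025) solve (1) with a bundle method that does not know the maximum delay $\tau$. Their main results, Theorems 4.5 and 4.9, require each $f_i$ only to be *star-convex* about $x^\star$. With exact subproblem solutions they give

$$\min_{t\le k}F(x_t)-F^\star\le\frac{(\tau+1)LD^2}{2k},\qquad \|x_k-x^\star\|^2\le\Big(\frac{L}{L+\mu}\Big)^{k/(\tau+1)}D^2, \tag{2}$$

the second under quadratic growth with parameter $\mu$.

These bounds are unaccelerated, and they charge every worker the largest delay. Both defects are harder to remove without convexity. Accelerated methods for star-convex functions take descent steps on the whole objective, so each step waits for all workers. Methods that evaluate different terms at different frequencies solve auxiliary problems, to which star-convexity does not carry over.

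**Contributions.** We improve the first bound in (2) to $\mathcal O(L\bar\tau^2D^2/k^2)$ in expectation, for the last iterate, where $\bar\tau\le\tau+1$ is defined in (9). We also accelerate the second bound, and give deterministic versions of both results. As in (2), the only constants the algorithms need are the $L_i$. To our knowledge, these are the first accelerated asynchronous rates for sums of star-convex losses.

**Outline.** Earlier work is reviewed in §2. The method appears in §3 and its guarantees in §4. We treat the master problem in §5 and limitations in §6. All theorems are proved in the appendix.

## 2 RELATED WORK

**Asynchronous optimization.** DAve-RPG (Mishchenko et al., 2018) and delay-tracking PIAG (Wu et al., 2022) handle a regularizer without a delay bound, at unaccelerated rates. Stich & Karimireddy (2019) analyze delayed gradients of a single star-convex objective. From Cederberg et al. (2025) we take the form of the master problem, with one piecewise linear model and one proximal center per worker.

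**Acceleration under star-convexity.** For one unconstrained function, Hinder et al. (2020) accelerate by bisection, at the cost of a logarithm. Wang & Wibisono (2023) remove the logarithm using the random clocks of Even et al. (2021). Hermant et al. (2024) treat composite problems under an additional curvature condition.

The closest serial result is that of Martínez-Rubio (2025). On a convex set of diameter $D$, it reaches accuracy $\epsilon$ with $\mathcal O(\sqrt H\log^2H)$ evaluations, where $H=LD^2/\epsilon$. For $n=1$ we save one logarithm deterministically and both with randomization. That result also covers quasar-convex functions and needs its hypotheses only on the feasible set. Ours, like (2), needs them on $\mathbf R^d$.

Our searches build on bisection and on sampling a gradient at a random point of a segment (see Cutkosky et al., 2023). The new ingredient is a shift away from the segment.

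**Sliding and restarts.** Gradient sliding evaluates convex terms at different, planned frequencies (Lan, 2016; Lan & Ouyang, 2016; Kovalev & Borodich, 2024), and it motivates our block averages. We use the averaging form of Nesterov's acceleration due to Auslender & Teboulle (2006). Our restart test adapts ideas of Fercoq & Qu (2017) and Alamo et al. (2021).

## 3 ALGORITHM

Time is counted in server iterations. A worker that *reports* in iteration $k$ delivers one function value and gradient at its start, and receives one new point at its end. As in Cederberg et al. (2025), the server initially holds $f_i(x_0)$ and $\nabla f_i(x_0)$ for all $i$. The *cut* of $f_i$ at $w$ is

$$\ell^i_w(x)=f_i(w)+\langle\nabla f_i(w),x-w\rangle.$$

### 3.1 MAIN IDEA

The server sets $z_0=x_0$, computes points $z_1,z_2,\dots$, and outputs

$$x_k=\frac1{k^2}\sum_{t=1}^ka_tz_t,\qquad a_t=2t-1. \tag{3}$$

If $z_t$ stayed equal to a point $c$ after iteration $r$, we would have $x_t=u_{t^2}$, where

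$$u_A=c+s/A,\qquad s=r^2(x_r-c).$$

A worker can therefore prepare a cut in advance for a predicted segment from $u_P$ to $u_Q$, with $0<P<Q$. We measure the quality of a cut by its *defect*

$$\xi(w)=Qf_i(u_Q)-Pf_i(u_P)-(Q-P)\ell^i_w(c)+\frac{P}{36L_i}\Gamma(\nabla f_i(w)), \tag{4}$$

where $\Gamma(g)=\|g-\nabla f_i(u_P)\|^2+\|g-\nabla f_i(u_Q)\|^2$. When $\xi(w)\le0$, the term containing $\Gamma$ absorbs the first-order effect of a wrong prediction.

For convex $f_i$, cocoercivity gives $\xi(u_Q)\le0$. For a general smooth function, every point of the segment may have positive defect. This happens for the product of two coordinates when $c$ and $s\neq0$ lie on the first axis. We must therefore search off the segment.

### 3.2 FINDING A CUT

Fix $(c,s,P,Q)$. For an interval $I=[A',A'']\subseteq[P,Q]$, define

$$\Phi_I(v)=A''f_i(c+v/A'')-A'f_i(c+v/A'),\qquad S_I(v)=v+\frac{P}{2L_i}\nabla\Phi_I(v).$$

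Since $\nabla\Phi_I(v)=\nabla f_i(c+v/A'')-\nabla f_i(c+v/A')$, the shift $S_I$ costs two gradients.

**Randomized search** (3 evaluations). Draw $U,V$ independently and uniformly from $[P,Q]$. Let $I=[P,U]$ if $V\le U$, and $I=[U,Q]$ otherwise. Return the cut at $w=c+S_I(s)/V$.

**Deterministic search of depth $N\ge1$** ($3N+2$ evaluations). Set $I_0=[P,Q]$ and $s_0=s$. For $j=0,\dots,N-1$, let $s_{j+1}=S_{I_j}(s_j)$, and let $I_{j+1}$ be a half $I$ of $I_j$ that maximizes $\Phi_I(s_{j+1})$. Denote the common endpoint of $I_j$ and $I_{j+1}$ by $A_j$. Return the cut at $w=c+s_N/A_{N-1}$.

### 3.3 ADAPTING TO THE DELAYS

For each worker separately, the server divides the iterations into *blocks*. We omit the worker index here. Block $b$ is $(t_{b-1},t_b]$. It has length $h_b$, weight $\alpha_b=t_b^2-t_{b-1}^2$, center $c_b$ and cut point $w_b$. Initially $t_0=0$, $h_1=1$ and $c_1=w_1=x_0$.

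At the end of iteration $r=t_{b-1}$, the server starts a search with

$$c=c_b,\quad s=r^2(x_r-c_b),\quad P=(r+h_b)^2,\quad Q=(r+2h_b)^2, \tag{5}$$

and, in the deterministic case, $N=1+\lceil\log_2(P/h_b^2)\rceil$. The points of the search are sent to the worker one at a time as it reports.

At the end of iteration $t_b$ there are two cases:

- If the search has returned a point $w$, block $b+1$ is *fresh*, with $w_{b+1}=w$ and $h_{b+1}=h_b$.
- Otherwise the search is abandoned and block $b+1$ is *stale*, with $w_{b+1}=w_b$ and $h_{b+1}=2h_b$.

Block 1 counts as stale. In both cases the next center is

$$c_{b+1}=\frac1{\alpha_b}\sum_{t_{b-1}<t\le t_b}a_tz_t. \tag{6}$$

### 3.4 THE MASTER PROBLEM

In iteration $k$, let $h^i,\alpha^i,c^i,w^i$ describe the current block of worker $i$. For a bundle size $m\ge1$, let $\check f_i$ be the maximum of $\ell^i_{w^i}$ and up to $m-1$ of that worker's most recent cuts. Set $\lambda_0=0$ and

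$$M_i=\frac{1024L_i(h^i)^2}{\alpha^i},\qquad \lambda_k=6000\sum_{i=1}^nL_i(h^i)^2. \tag{7}$$

The sequence $\lambda_k$ is nondecreasing. The point $z_k$ minimizes

$$\sum_{i=1}^n\Big(\check f_i(z)+\frac{M_i}2\|z-c^i\|^2\Big)+R(z)+\frac{\lambda_{k-1}}{2a_k}\|z-z_{k-1}\|^2+\frac{\lambda_k-\lambda_{k-1}}{2a_k}\|z-x_0\|^2. \tag{8}$$

---

**Algorithm 1**

**Setup**: $x_0$, constants $L_i$, bundle size $m$, type of search.

**Initialization**: open block 1 of each worker and start its search.

**for** $k=1,2,\dots$ **do**

1. Collect the reports.
2. Compute $z_k$ from (8) and $x_k$ from (3).
3. For each block ending at $k$, open the next block and start its search (§3.3).
4. Send each reporting worker the next point of its search, or $x_k$ if none remains.

---

### 3.5 RESTARTS

Let $G(y)=\mathbf{prox}_{R/L}(y-\nabla f(y)/L)$. **Algorithm 2** starts by having all workers evaluate $y=G(x_0)$. It then performs *epochs*. An epoch of length $T$ has three steps:

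1. Run Algorithm 1 from $y$ for $T$ iterations, obtaining $x$.
2. Wait until all workers have evaluated $x$ and $G(y)$. Let $W$ be the number of iterations this takes.
3. Replace $y$ by whichever of these two points has the smaller value of $F$.

A *stage* is a sequence of epochs $j=0,1,\dots$ with a common length $T$, initially $T=1$. Let $\nu_j$ be the decrease of $F(y)$ in epoch $j$. The stage ends after epoch $j$ if $\nu_j>2^{-j}\nu_0$ or $W>T$. The next stage uses the length $\max\{2T,W\}$.

## 4 CONVERGENCE ANALYSIS

**Assumption 4.1.** Worker $i$ reports at least once in any $\tau_i$ consecutive iterations. The reporting schedule is arbitrary and unknown, but is fixed independently of the algorithm's random draws.

The delay bound $\tau$ in (2) allows us to take every $\tau_i\le\tau+1$. The independence requirement is vacuous for the deterministic search. Define

$$\bar\tau=\Big(\frac1L\sum_{i=1}^nL_i\tau_i^2\Big)^{1/2},\qquad\tau_{\max}=\max_i\tau_i. \tag{9}$$

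The remaining assumptions are those of Cederberg et al. (2025).

**Assumption 4.2.** Each $\nabla f_i$ is Lipschitz continuous with constant $L_i>0$.

**Assumption 4.3.** For some $\mu>0$ and all $x$, $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$.

**Assumption 4.4.** Each $f_i$ is star-convex: $\ell^i_w(x^\star)\le f_i(x^\star)$ for all $w\in\mathbf R^d$.

### 4.1 ANALYSIS WITHOUT GROWTH

**Theorem 4.5.** *Let Assumptions 4.1, 4.2 and 4.4 hold. There is an absolute constant $C$ such that, for every $k\ge1$, Algorithm 1 with the randomized search satisfies*

$$\mathbf E[F(x_k)]-F^\star\le\frac{CL\bar\tau^2D^2}{k^2}.$$

*With the deterministic search it satisfies*

$$F(x_k)-F^\star\le\frac{CL\bar\tau^2D^2}{k^2}\log_2^2\Big(2+\frac k{\bar\tau}\Big).$$

*Remark* 4.6. Running a serial method in synchronous rounds would put $\tau_{\max}$ in place of $\bar\tau$. The ratio between the two is unbounded. For example, if the $L_i$ are equal and all workers but one report in every iteration, then $\bar\tau^2\le1+\tau_{\max}^2/n$.

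Call a method a *span method* if its queries and output lie in $x_0$ plus the span of the gradients received so far. Algorithm 1 is such a method when $R=0$. A block version of the classical example of Nesterov (2018, §2.1.2) shows that our first bound has the best possible order in this class.

**Proposition 4.7.** *For any $L_i$, $\tau_i$, $D$ and $k\ge\tau_{\max}$, there are a schedule and a problem with $R=0$, satisfying Assumptions 4.1, 4.2 and 4.4, on which every span method has $F(x_k)-F^\star\ge L\bar\tau^2D^2/(128k^2)$.*

### 4.2 ANALYSIS UNDER QUADRATIC GROWTH

**Theorem 4.8.** *Let Assumptions 4.1–4.4 hold, and let $\kappa=1+L/\mu$ and $\epsilon\in(0,1)$. Algorithm 2 satisfies $\|y-x^\star\|^2\le\epsilon D^2$ from some iteration $K_\epsilon$ onward. With the randomized search,*

$$\mathbf E[K_\epsilon]=\mathcal O\big((\tau_{\max}+\bar\tau\sqrt\kappa)\log(2\kappa/\epsilon)\big).$$

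*With the deterministic search,*

$$K_\epsilon=\mathcal O\big((\tau_{\max}+\bar\tau\sqrt\kappa\log(2\kappa))\log(2\kappa/\epsilon)\big).$$

*The hidden constants are absolute, and waiting iterations are included.*

| Method | Regularizer | Without growth | With growth |
|---|---|---|---|
| Cederberg et al. (2025) | convex | $(\tau+1)H$ | $(\tau+1)\kappa$ |
| Martínez-Rubio (2025), in rounds | indicator | $\tau_{\max}\sqrt H\log^2H$ | – |
| Wang & Wibisono (2023), in rounds | none | $\tau_{\max}\sqrt H$ | $\tau_{\max}\sqrt\kappa$, with $\mu$ known |
| This paper, deterministic | convex | $\bar\tau\sqrt H\log H$ | $\tau_{\max}+\bar\tau\sqrt\kappa\log(2\kappa)$ |
| This paper, randomized | convex | $\bar\tau\sqrt H$ | $\tau_{\max}+\bar\tau\sqrt\kappa$ |

Table 1: Orders of iteration counts, with $H=LD^2/\epsilon\ge2$. The last column shows the factor multiplying the logarithm of the inverse accuracy.

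## 5 IMPLEMENTATION

The quadratic terms in (8) combine into one. For $m=1$, the update is therefore a single proximal step on $R$. For larger $m$, the dual solver of Cederberg et al. (2025, §3.3) applies.

Inexact solutions are allowed. Suppose that inequality (16) below holds in iteration $t$ only up to a prescribed additive error $a_t\delta_t$. Then the proof of Theorem 4.5 goes through with $D^2$ replaced by $D^2+2\lambda_1^{-1}\sum_{t\le k}a_t\delta_t$. Tolerances $\delta_t=\mathcal O(t^{-3})$ thus preserve the rate.

## 6 DISCUSSION

Star-convexity of the local losses suffices for asynchronous acceleration, and each worker's delay matters only through $L_i\tau_i^2$.

The constants are large. Our proof gives $C=4\cdot10^5$ for the randomized search and $C=6\cdot10^6$ for the deterministic one. The improvement over (2) is thus in the order of the bounds, and we make no claim about practical speed. We also do not claim that the deterministic logarithms are optimal, and we have not treated noisy gradients.

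## A APPENDIX

### A.1 THE SEARCHES

**Lemma A.1.** *Under Assumption 4.2 alone, both searches return a point $w=c+s'/A$ with $A\in[P,Q]$ and $\|s'-s\|\le\frac{Q-P}P\|s\|$. The randomized search satisfies $\mathbf E[\xi(w)]\le0$. The deterministic search satisfies*

$$\xi(w)\le2^{-N}L_i(Q-P)^2Q^2\|s\|^2/P^5.$$

*Proof.* We start with four facts. Differentiating $A\mapsto Af_i(c+v/A)$ gives

$$\Phi_I(v)=\int_I\ell^i_{c+v/A}(c)\,dA. \tag{10}$$

The gradient of $\Phi_I$ is $(2L_i/P)$-Lipschitz, so the ascent step $S_I$ satisfies

$$\Phi_I(S_I(v))\ge\Phi_I(v)+\frac P{4L_i}\|\nabla\Phi_I(v)\|^2. \tag{11}$$

For $A\ge P$, smoothness gives

$$\|\nabla f_i(c+S_I(v)/A)-\nabla f_i(c+v/A)\|\le\tfrac12\|\nabla\Phi_I(v)\|. \tag{12}$$

Finally, for $I=[A',A'']$,

$$\|S_I(v)-v\|\le\frac{P|I|}{2A'A''}\|v\|\le\frac{|I|/2}{P+|I|/2}\|v\|. \tag{13}$$

*Randomized search.* The bound on $s'$ follows from (13). Write $\Gamma_A=\Gamma(\nabla f_i(u_A))$. Integrating over $V$ and using (10) and (11),

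$$\begin{aligned}(Q-P)\,\mathbf E[\ell^i_w(c)\mid U]&=\Phi_{[P,U]}(S_{[P,U]}(s))+\Phi_{[U,Q]}(S_{[U,Q]}(s))\\&\ge\Phi_{[P,Q]}(s)+\frac P{4L_i}\Gamma_U.\end{aligned}$$

By (12), $\|\nabla f_i(w)-\nabla f_i(u_V)\|^2\le\Gamma_U/4$. Hence $\Gamma(\nabla f_i(w))\le2\Gamma_V+\Gamma_U$. Since $U$ and $V$ have the same distribution,

$$\mathbf E[\xi(w)]\le\Big(\frac3{36}-\frac14\Big)\frac P{L_i}\mathbf E[\Gamma_U]\le0.$$

*Deterministic search.* By (13), step $j$ multiplies $\|s\|+\|s_j-s\|$ by at most $(P+|I_j|)/(P+|I_{j+1}|)$. The product telescopes, so

$$\|s_N\|\le\|s\|+\|s_N-s\|\le(Q/P)\|s\|.$$

This proves the bound on $s'=s_N$.

Put $\gamma_j=\|\nabla\Phi_{I_j}(s_j)\|$ and $\Sigma=\sum_{j<N}2^j\gamma_j^2$. The choice of half and (11) give $2\Phi_{I_{j+1}}(s_{j+1})\ge\Phi_{I_j}(s_j)+P\gamma_j^2/(4L_i)$. Multiplying by $2^j$ and summing,

$$2^N\Phi_{I_N}(s_N)\ge\Phi_{[P,Q]}(s)+\frac P{4L_i}\Sigma. \tag{14}$$

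Let $A_{-1}$ be either $P$ or $Q$. Both $A_{j-1}$ and $A_j$ are endpoints of $I_j$, so (12) gives

$$\|\nabla f_i(c+s_{j+1}/A_j)-\nabla f_i(c+s_j/A_{j-1})\|\le\tfrac32\gamma_j.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality yields $\Gamma(\nabla f_i(w))\le\frac92(\sum_j\gamma_j)^2\le9\Sigma$. Together with (14), this shows that

$$\xi(w)\le2^N\Phi_{I_N}(s_N)-(Q-P)\ell^i_w(c).$$

By (10), the right side is $Q-P$ times the difference between the mean of $A\mapsto\ell^i_{c+s_N/A}(c)$ over $I_N$ and its value at an endpoint. With $\psi(\theta)=f_i(c+\theta s_N)$, this function equals $\psi(1/A)-\psi'(1/A)/A$. It is absolutely continuous with derivative $\psi''(1/A)/A^3$ almost everywhere, and so is $(L_i\|s_N\|^2/P^3)$-Lipschitz. Since $|I_N|=2^{-N}(Q-P)$, the claim follows. $\square$

### A.2 CONVERGENCE ANALYSIS

The number of evaluations in a search is known when it starts. Hence the block boundaries, the labels fresh and stale, and the weights (7) depend only on the schedule and are not random.

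**Lemma A.2.** *In iteration $k$, the sum $\sum_iL_i(h^i)^2$ is at most $64L\bar\tau^2$ for the randomized search. It is at most $904L\bar\tau^2\log_2^2(2+k/\bar\tau)$ for the deterministic search.*

*Proof.* A search with $J$ evaluations finishes within $(J+1)\tau_i$ iterations, allowing for one query already in progress. If $h^i>1$, a search was abandoned in a block of length $h^i/2$ ending before $k$. Thus $h^i<2(J+1)\tau_i$. For $J=3$ this gives $h^i<8\tau_i$.

In the deterministic case, suppose that $h^i>2\bar\tau$. The abandoned search then had $N\le2+2\log_2(k/\bar\tau)$, so $J+1=3N+3\le15\log_2(2+k/\bar\tau)$. In all cases, therefore,

$$h^i\le\max\{2\bar\tau,\ 30\tau_i\log_2(2+k/\bar\tau)\}.$$

Square, multiply by $L_i$ and sum. $\square$

Fix $k\geq 1$, and define

$$\|X\|_{\mathbf E}=(\mathbf E\|X\|^2)^{1/2},\qquad\rho_k=\max_{0\le t\le k}\|z_t-x^\star\|_{\mathbf E}.$$

This number is finite. Indeed, each $z_t$ is a proximal image of a combination of earlier points and gradients with bounded coefficients. By induction and Lemma A.1, all points generated up to iteration $k$ are therefore bounded random vectors.

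Every $x_t$ with $t\le k$, and every center used up to iteration $k$, is a convex combination of $z_0,\dots,z_k$ with nonrandom weights. In the norm $\|\cdot\|_{\mathbf E}$, such combinations are within $\rho_k$ of $x^\star$ and within $2\rho_k$ of each other.

For the next two lemmas, fix a worker $i$ and let $B$ be its block containing $k$. Write $\eta_b=c_{b+1}-c_b$.

**Lemma A.3.** *If $b\le B$ and $t_{b-1}\le t\le\min\{t_b,k\}$, then $t\,\|x_t-w_b\|_{\mathbf E}\le20h_b\rho_k$.*

*Proof.* Suppose first that $w_b$ was produced by a search started at iteration $r$, for a block of length $h$. The blocks from $r$ to $t_b$ have lengths $h,h,2h,4h,\dots,h_b$, so $t_b=r+2h_b$. By (3),

$$x_t-x_r=(1-r^2/t^2)(\bar z-x_r),$$

where $\bar z$ is a weighted average of $z_{r+1},\dots,z_t$. Consequently

$$t\,\|x_t-x_r\|_{\mathbf E}\le4(t-r)\rho_k\le8h_b\rho_k.$$

Let $c,s,P,Q$ be the inputs of that search, and put $q=r+2h$. By (5) and Lemma A.1,

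$$w_b-x_r=(s'-s)/A-(1-r^2/A)(x_r-c).$$

Since $r^2Q\le P^2$, it follows that

$$\|w_b-x_r\|\le\frac{(Q-P)+(Q-r^2)}Q\|x_r-c\|\le\frac{6h}q\|x_r-c\|.$$

Also $t\le r+2h_b\le qh_b/h$. Hence $t\,\|w_b-x_r\|_{\mathbf E}\le12h_b\rho_k$, and the claim follows.

If none of the blocks $1,\dots,b$ is fresh, then $w_b=x_0$ and $t\le2h_b-1$. The claim then follows from $\|x_t-x_0\|_{\mathbf E}\le2\rho_k$. $\square$

Let $\ell_{i,t}=\ell^i_{w_b}$ for $t$ in block $b$, and define the accumulated linearization error

$$\mathcal E^i=k^2f_i(x_k)-\sum_{t=1}^ka_t\ell_{i,t}(z_t).$$

**Lemma A.4.** *For either search,*

$$\mathbf E[\mathcal E^i]\le512L_i\sum_{b<B}h_b^2\,\mathbf E\|\eta_b\|^2+974L_ih_B^2\rho_k^2.$$

*Proof.* For block $b$, put $p=t_{b-1}$, $q=\min\{t_b,k\}$ and $\varphi=f_i-\ell^i_{w_b}$. Since cuts are affine, (3) gives $\mathcal E^i=\sum_{b\le B}\mathcal E_b$, where

$$\mathcal E_b=q^2\varphi(x_q)-p^2\varphi(x_p).$$

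*Stale blocks and block $B$.* We have $|\varphi(x)|\le\frac{L_i}2\|x-w_b\|^2$, so Lemma A.3 gives $\mathbf E[\mathcal E_b]\le400L_ih_b^2\rho_k^2$. The lengths of stale blocks are distinct powers of two. Together with block $B$, they therefore contribute at most

$$400\big(\tfrac43+1\big)L_ih_B^2\rho_k^2\le934L_ih_B^2\rho_k^2.$$

*Fresh blocks $b<B$.* Let $h=h_b=h_{b-1}$. The search for $w_b$ started at $r=p-h$, with $c=c_{b-1}$, $P=p^2$ and $Q=q^2$. By (3) and (6), the prediction errors are

$$\begin{aligned}e_P&\triangleq P(x_p-u_P)=\alpha_{b-1}\eta_{b-1},\\ e_Q&\triangleq Q(x_q-u_Q)=(\alpha_{b-1}+\alpha_b)\eta_{b-1}+\alpha_b\eta_b.\end{aligned}$$

Here $\alpha_{b-1}\le2ph$, $\alpha_b\le3ph$ and $\alpha_{b-1}+\alpha_b=4ph$. Hence

$$\|e_P\|^2+\|e_Q\|^2\le Ph^2\big(32\|\eta_{b-1}\|^2+21\|\eta_b\|^2\big). \tag{15}$$

Expanding $\varphi$ around $u_P$ and $u_Q$ gives

$$\mathcal E_b\le Q\varphi(u_Q)-P\varphi(u_P)+\langle\nabla\varphi(u_Q),e_Q\rangle-\langle\nabla\varphi(u_P),e_P\rangle+\frac{L_i}{2P}\big(\|e_P\|^2+\|e_Q\|^2\big).$$

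Apply $|\langle g,e\rangle|\le\frac P{36L_i}\|g\|^2+\frac{9L_i}P\|e\|^2$ to both inner products. Every affine function $\ell$ satisfies $Q\ell(u_Q)-P\ell(u_P)=(Q-P)\ell(c)$. Thus (4) and (15) yield

$$\mathcal E_b\le\xi(w_b)+\tfrac{19}2L_ih^2\big(32\|\eta_{b-1}\|^2+21\|\eta_b\|^2\big).$$

Since $\frac{19}2\cdot53<512$ and $h_{b-1}=h_b$, the terms containing $\eta$ sum to at most $512L_i\sum_{b<B}h_b^2\|\eta_b\|^2$.

It remains to sum the defects. For the randomized search, conditioning on its inputs gives $\mathbf E[\xi(w_b)]\le0$.

For the deterministic search, use $Q\|s\|/P\le2P\rho_k$, $Q-P\le3ph$ and $2^{-N}\le h^2/(2P)$ in Lemma A.1. This gives

$$\xi(w_b)\le18(h/p)^2L_ih^2\rho_k^2.$$

The starting points $p$ of fresh blocks of length $h$ are at least $h$ and are spaced $h$ apart. Summing over $p$ and then over $h$ gives at most $18\cdot\frac{\pi^2}6\cdot\frac43L_ih_B^2\rho_k^2\le40L_ih_B^2\rho_k^2$. $\square$

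**Proof of Theorem 4.5.** In iteration $t$ we have $\check f_i\ge\ell_{i,t}$, and Assumption 4.4 gives $\check f_i(x^\star)\le f_i(x^\star)$. This is the only use of star-convexity in the proof. Comparing $x^\star$ with the minimizer of the strongly convex function (8), we obtain

$$\begin{aligned}a_t\Big(\sum_i\ell_{i,t}(z_t)+R(z_t)-F^\star\Big)\le{}&\sum_i\Pi_{i,t}+\frac{\lambda_t-\lambda_{t-1}}2D^2\\&+\frac{\lambda_{t-1}}2\|z_{t-1}-x^\star\|^2-\frac{\lambda_t}2\|z_t-x^\star\|^2,\end{aligned} \tag{16}$$

where, with $M_i$ and $c^i$ taken from iteration $t$,

$$\Pi_{i,t}=\frac{a_tM_i}2\big(\|c^i-x^\star\|^2-\|z_t-x^\star\|^2-\|z_t-c^i\|^2\big).$$

Fix a worker. By (6), (7) and Jensen's inequality, the sum of $\Pi_{i,t}$ over a block $b<B$ is at most

$$512L_ih_b^2\big(\|c_b-x^\star\|^2-\|c_{b+1}-x^\star\|^2-\|\eta_b\|^2\big).$$

The sum over the part of block $B$ up to $k$ is at most $512L_ih_B^2\|c_B-x^\star\|^2$. After adding these bounds, $\|c_b-x^\star\|^2$ has the nonnegative coefficient $512L_i(h_b^2-h_{b-1}^2)$, with $h_0=0$. Therefore

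$$\mathbf E\sum_{t\le k}\Pi_{i,t}\le512L_ih_B^2\rho_k^2-512L_i\sum_{b<B}h_b^2\,\mathbf E\|\eta_b\|^2.$$

Adding Lemma A.4 cancels the last sum and leaves at most $1500L_ih_B^2\rho_k^2$. By (7), the total over all workers is at most $\lambda_k\rho_k^2/4$.

Now sum (16) over $t\le k$, add $\sum_i\mathcal E^i$ to both sides, and use $k^2R(x_k)\le\sum_ta_tR(z_t)$. This gives

$$k^2\,\mathbf E[F(x_k)-F^\star]+\frac{\lambda_k}2\mathbf E\|z_k-x^\star\|^2\le\frac{\lambda_k}2D^2+\frac{\lambda_k}4\rho_k^2. \tag{17}$$

This inequality holds for every $k$, and its first term is nonnegative. Hence $\mathbf E\|z_t-x^\star\|^2\le D^2+\rho_k^2/2$ for all $t\le k$, which implies $\rho_k^2\le2D^2$. Substituting in (17),

$$\mathbf E[F(x_k)]-F^\star\le\lambda_kD^2/k^2.$$

Lemma A.2 completes the proof. $\square$

### A.3 THE LOWER BOUND

**Proof of Proposition 4.7.** Take $d=4k$, $x_0=0$ and $x^\star=D\mathbf 1/\sqrt{4k}$. Worker $i$ reports at the multiples of $\tau_i$. Put $J_i=\lceil k/\tau_i\rceil+1\le3k/\tau_i$. For $0\le j\le J_i$, define

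$$\omega_{ij}(x)=\tau_i^{-1/2}\sum_{k+(j-1)\tau_i<l\le k+j\tau_i}(x^\star-x)_l,$$

and let

$$f_i=\frac{L_i}8\Big(\omega_{i0}^2+\sum_{j=1}^{J_i}(\omega_{ij}-\omega_{i,j-1})^2\Big).$$

This is a convex quadratic with $0\le f_i(x)\le\frac{L_i}2\|x-x^\star\|^2$. It is therefore $L_i$-smooth, and $F^\star=0$.

The initial gradients are supported on the first $k$ coordinates. If $x$ is supported on the first $k+j\tau_i$ coordinates, then the values $\omega_{il}(x)$ with $l>j$ coincide. Hence $\nabla f_i(x)$ is supported on the first $k+(j+1)\tau_i$ coordinates. By induction, all gradients received by iteration $t$ are supported on the first $k+t$ coordinates.

It follows that $\omega_{iJ_i}(x_k)^2=\tau_iD^2/(4k)$. The Cauchy–Schwarz inequality gives

$$f_i(x_k)\ge\frac{L_i\,\omega_{iJ_i}(x_k)^2}{8(J_i+1)}\ge\frac{L_i\tau_i^2D^2}{128k^2}.$$

Summing over $i$ proves the claim. $\square$

### A.4 RESTARTS

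**Proof of Theorem 4.8.** By smoothness,

$$F(G(y))\le\min_u\Big\{\sum_i\ell^i_y(u)+R(u)+\frac L2\|u-y\|^2\Big\}.$$

Taking $u=x^\star$ gives $F(G(x_0))-F^\star\le LD^2/2$. For $y\in\operatorname{dom}R$, take $u=y+\theta(x^\star-y)$ with $\theta=1/(2\kappa)$. Assumptions 4.3 and 4.4 then give

$$F(G(y))-F^\star\le(1-\theta+\kappa\theta^2)(F(y)-F^\star)=\Big(1-\frac1{4\kappa}\Big)(F(y)-F^\star).$$

In particular, $F(y)$ never increases. If $\Delta_j$ denotes the gap $F(y)-F^\star$ before epoch $j$ of a stage, then

$$\Delta_j/(4\kappa)\le\nu_j\le\Delta_j\le LD^2/2. \tag{18}$$

Let $K_\epsilon$ be the first iteration at which the gap is at most $\epsilon\mu D^2/2$. By monotonicity and Assumption 4.3, $\|y-x^\star\|^2\le\epsilon D^2$ from then on.

*Number of epochs per stage.* Put $J=\lceil\log_2(4\kappa^2/\epsilon)\rceil$. If epoch $J$ does not end its stage, then (18) gives

$$\Delta_J\le4\kappa2^{-J}\nu_0\le\epsilon\mu D^2/2.$$

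Each stage therefore has at most $J+1$ epochs before $K_\epsilon$.

Let $T_l$ be the epoch length in stage $l$, with $T_l=0$ if that stage is never reached. Each wait in stage $l$ is at most $T_l$, except possibly one that ends the stage, which is at most $T_{l+1}$. Including the initial evaluation of $G(x_0)$, we obtain

$$K_\epsilon\le2\tau_{\max}+(2J+3)\sum_lT_l. \tag{19}$$

*Growth of the epoch length.* Every wait satisfies $W\le3\tau_{\max}$. Apply Theorem 4.5 conditionally on the past, and use $\|y-x^\star\|^2\le2\Delta_j/\mu$. This gives a threshold $T^\star\ge3\tau_{\max}$ such that

$$\mathbf E[\Delta_{j+1}\mid\text{past}]\le\Delta_j/18\quad\text{whenever }T\ge T^\star.$$

For the randomized search we can take $T^\star=\mathcal O(\tau_{\max}+\bar\tau\sqrt\kappa)$. For the deterministic search we can take $T^\star=\mathcal O(\tau_{\max}+\bar\tau\sqrt\kappa\log(2\kappa))$.

Consider a stage with $T\ge T^\star$, conditionally on the history before it. Suppose that $\Delta_j\le2^{-j-1}\Delta_0$ for all $j\ge1$. Then $\nu_0\ge\Delta_0/2$ and $\nu_j\le2^{-j}\nu_0$ for all $j$, so the stage never ends. By Markov's inequality, the probability that it ends is at most

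$$\sum_{j\ge1}2^{j+1}18^{-j}=\tfrac14.$$

The lengths $T_l$ at least double, so those below $T^\star$ sum to at most $2T^\star$. The first length that reaches $T^\star$ is at most $2T^\star$. Each later stage doubles the length and is reached with conditional probability at most $1/4$. Hence $\mathbf E\sum_lT_l\le6T^\star$, and (19) proves both claims. $\square$
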